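# A Short Proof of the Commitment Loss Bound in Option-Based Hierarchical RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Lefebvre & Durand (2026) bound the *commitment loss*, the value lost by planning with shortened options in an estimated model when every option call has a cost. We give a short proof: subtract two one-step Bellman equations, then evaluate the difference at its maximum and at its minimum. The resulting model-error term contains no factor of the option duration. The published statement needs a correction, since we show that it is false for arbitrary cost functions. Our bound holds for every cost function. It implies the published inequality, with its constants, under the two properties that the original proof uses without stating them, and also for constant costs of any size. The same identity proves the companion bound for input drift, with linear rather than quadratic dependence on duration.

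---

In hierarchical reinforcement learning (HRL), an agent selects options that control it for several steps (Sutton et al., 1999). Charging a deliberation cost for each selection gives the agent a reason to prefer long options (Harb et al., 2018). If its model is inaccurate, however, one may want to limit how long it commits.

Lefebvre & Durand (2026), hereafter LD, quantify this choice. Their main result (Theorem 3.2) bounds the loss from planning with options of limited duration in a maximum-likelihood model. Their proof, the only one we know of, splits the loss in two. One part is handled by a shadow meta-policy and a coupling of trajectories. For the other, option-level kernels are expanded into infinite series, differences of matrix powers are telescoped, and the errors are summed over all durations.

None of these steps is needed. Within a single primitive step, an extra termination costs at most one deliberation, because the agent can call the same option again. Within that step, the model is also consulted only once. The two effects appear as two terms of one identity.

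**Contributions** We use this identity to bound the commitment loss for an arbitrary cost function (Section 3). The proof takes half a page (Appendices A and B) and relies only on the Bellman equations and Hoeffding's inequality. For a constant cost, it improves LD's model-error term by the factor $2/\beta_{\rm eval}$. We then apply the identity to input drift (Section 4). Finally, two counterexamples show that LD's inequality cannot be proved without a hypothesis on the cost (Section 5).

## 1. Background

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with rewards in $[0,R_{\max}]$ and $\gamma\in[0,1)$. Inequalities between functions are pointwise. The *span* of a function is $\operatorname{sp}(f):=\max f-\min f$.

**Options** Fix a finite set $\Pi$ of deterministic policies and a finite set $B\subset(0,1]$, and let $\mathcal O:=\Pi\times B$. An option $o=(\pi_o,\beta_o)$ can start anywhere, follows $\pi_o$, and stops after each step with probability $\beta_o$. We write
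$$r_o(s):=R(s,\pi_o(s)),\qquad (P_of)(s):=\sum_{s'}P(s'\mid s,\pi_o(s))f(s').$$

**Meta-policies and costs** A meta-policy $\mu:\mathcal S\to\mathcal O$ picks an option at time zero and after each termination. Starting $o$ in $s$ costs $C_o(s)\in[0,C_{\max}]$. The value $V^\mu_M$ is the expected discounted sum of rewards minus costs.

**Intra-option Bellman equations** Given $\mu$, put $v:=V^\mu_M$. Let $q_o(s)$ be the value of starting $o$ in $s$ free of charge and following $\mu$ once it stops. Conditioning on the first step gives (Sutton et al., 1999; Harb et al., 2018)
$$q_o=r_o+\gamma P_o\big[(1-\beta_o)q_o+\beta_o v\big],\qquad v(s)=(q_o-C_o)(s)\ \text{ for } o=\mu(s).\tag{1}$$

## 2. Commitment Loss and the Cost Function

### 2.1. Structure and Notation

Let $\beta_{\min}:=\min B$, fix a threshold $\beta_{\rm eval}\in B$, and set
$$\mathcal O_{\rm eval}:=\{o\in\mathcal O:\beta_o\ge\beta_{\rm eval}\},\qquad \Delta:=\beta_{\rm eval}-\beta_{\min}.$$
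The *shortened version* of $o$ is $o^+:=(\pi_o,\max\{\beta_o,\beta_{\rm eval}\})\in\mathcal O_{\rm eval}$. It has the same policy as $o$, and $0\le\beta_{o^+}-\beta_o\le\Delta$.

**Definition 2.1** (Cost parameters). Let
$$\kappa:=\max_{s,\ o\in\mathcal O}\big(C_{o^+}(s)-C_o(s)\big),\qquad \omega:=\max_{o\in\mathcal O_{\rm eval}}\operatorname{sp}(C_o).$$

Thus $\kappa$ is the largest surcharge for shortening an option, and $\omega$ measures how the cost varies across states. Both lie in $[0,C_{\max}]$. Both vanish for a constant cost, as in LD's experiments.

### 2.2. Commitment Loss

Let $\widehat M$ be $M$ with $P$ replaced by a kernel $\widehat P$. Let $\mu^\star$ be optimal in $M$ over $\mathcal O$, and let $\hat\mu$ be optimal in $\widehat M$ over $\mathcal O_{\rm eval}$.

**Definition 2.2** (Commitment loss; LD).
$$\mathcal L:=\big\|V^{\mu^\star}_M-V^{\hat\mu}_M\big\|_\infty=\max_s\big(V^{\mu^\star}_M-V^{\hat\mu}_M\big)(s).$$

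We write $V$ and $Q_o$ for the planner's own values, that is, the functions in Equation 1 for $\hat\mu$ in $\widehat M$. For $o\in\mathcal O_{\rm eval}$,
$$Q_o=r_o+\gamma\widehat P_oU_o,\qquad U_o:=(1-\beta_o)Q_o+\beta_oV,\qquad V=\max_{o\in\mathcal O_{\rm eval}}(Q_o-C_o).\tag{2}$$
The last equality is the Bellman optimality equation for options, and $\hat\mu(s)$ attains the maximum at $s$ (Puterman, 1994; Sutton et al., 1999). We set $H:=\max_{o\in\mathcal O_{\rm eval}}\operatorname{sp}(U_o)$.

## 3. Commitment Loss from Model Error

We begin with a deterministic bound.

**Lemma 3.1** (One-step comparison). *Suppose that $\|P(\cdot\mid s,a)-\widehat P(\cdot\mid s,a)\|_1\le\varepsilon$ for all $(s,a)$. Then*
$$\mathcal L\le\frac{\kappa+\gamma C_{\max}\Delta+\gamma H\varepsilon}{1-\gamma}\qquad\text{and}\qquad H\le\frac{R_{\max}+\omega}{1-\gamma}.$$

The proof subtracts Equation 2 from Equation 1 (see Appendix A). The difference shows that $\mu^\star$ cannot earn much more than the planner's forecast $V$, and that $\hat\mu$ cannot earn much less.

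**Estimation from finite data** Let $|\mathcal S|\ge2$ and $\delta\in(0,1)$. Let $\widehat P(\cdot\mid s,a)$ be the empirical distribution of $n$ i.i.d. draws from $P(\cdot\mid s,a)$, and put
$$\varepsilon_n:=\sqrt{\frac2n\Big(\log(2^{|\mathcal S|}-2)+\log\frac{|\mathcal S||\mathcal A|}{\delta}\Big)}.$$

**Theorem 3.2** (Commitment loss from model error). *For every cost function, with probability at least $1-\delta$,*
$$\mathcal L\le\frac{\gamma C_{\max}}{1-\gamma}(\beta_{\rm eval}-\beta_{\min})+\frac{\gamma(R_{\max}+\omega)}{(1-\gamma)^2}\,\varepsilon_n+\frac{\kappa}{1-\gamma}.\tag{3}$$
*On the same event, LD's inequality*
$$\mathcal L\le\frac{\gamma C_{\max}}{1-\gamma}(\beta_{\rm eval}-\beta_{\min})+\frac{2\gamma R_{\max}}{(1-\gamma)^2\beta_{\rm eval}}\,\varepsilon_n\tag{4}$$
*holds whenever $\kappa=0$ and at least one of the following is true:*

- *(a) $\omega\le(2/\beta_{\rm eval}-1)R_{\max}$;*
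- *(b) $\|V\|_\infty\le R_{\max}/(1-\gamma)$.*

The theorem follows from Lemma 3.1 and a union bound (see Appendix B). The condition $\kappa=0$ holds whenever the cost does not depend on the termination rate. Condition (a) holds for every state-independent cost, however large, and for every cost with $C_{\max}\le R_{\max}$.

**Note 3.3** (Relation to the published statement). *LD state Equation 4 without conditions on the cost, but their proof uses both $\kappa=0$ and (b). Their Appendix B gives an option and its shortened version the same cost, and their Appendix C bounds values net of costs by $R_{\max}/(1-\gamma)$ in absolute value. Section 5 shows that Equation 4 can fail if $\kappa=0$ is dropped, or if (a) and (b) are both dropped.*

*Our argument also avoids two gaps in theirs. After an early termination, the stationary shadow meta-policy may select a different intra-option policy, so the coupled trajectories can separate. In addition, option-level rewards depend on the transition kernel, so they need not agree in $M$ and $\widehat M$.*

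**Dependence on duration** For a constant cost, the right side of Equation 3 is smallest at $\beta_{\rm eval}=\beta_{\min}$. The rate $\beta^\star_{\rm eval}=\Theta(n^{-1/4})$ in LD's Corollary 3.3 therefore comes from a factor that can be removed from the bound. Short options may still help in particular environments, as they do in LD's experiments.

## 4. Commitment Loss under Input Drift

### 4.1. Input-Driven Setting

The state is now a pair $(s,z)$ in a finite set $\mathcal S\times\mathcal Z$, where $z$ is an exogenous input with kernel $P_Z$. Policies, rewards and costs may depend on both coordinates. Under option $o$, the reward is $r_o(s,z):=R(z,s,\pi_o(s,z))$. The next coordinates are drawn independently:
$$s'\sim K_o(\cdot\mid s,z):=P_S(\cdot\mid s,\pi_o(s,z),z),\qquad z'\sim P_Z(\cdot\mid z).$$

**Assumption 4.1** (LD's Assumptions 4.3 and 4.4). For a metric $d$ on $\mathcal Z$ and all $o,s,z,y$,
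$$\|K_o(\cdot\mid s,z)-K_o(\cdot\mid s,y)\|_1\le L_{\rm dyn}\,d(z,y).$$
Moreover, $d(z',z)\le\sigma$ whenever $P_Z(z'\mid z)>0$.

### 4.2. Planning with a Frozen Input

**Definition 4.2** (Frozen-input model). Let $y$ be the input seen when the current option started. The model $\widehat M$ draws $s'$ from $K_o(\cdot\mid s,y)$ in place of $K_o(\cdot\mid s,z)$. The input still follows $P_Z$, and each new option is chosen from the current pair $(s,z)$. The one-step reward remains $r_o(s,z)$.

This is LD's Definition 4.2, with the kernels of their Appendix F, written one step at a time. The last sentence is how we read their requirement that rewards be the same in both models.

**Theorem 4.3** (Commitment loss from input drift). *Under Assumption 4.1, for every cost function, the frozen-input model satisfies*
$$\mathcal L\le\frac{\gamma C_{\max}}{1-\gamma}(\beta_{\rm eval}-\beta_{\min})+\frac{\gamma^2(R_{\max}+\omega)L_{\rm dyn}\sigma}{(1-\gamma)^2}\cdot\frac{1-\beta_{\rm eval}}{\beta_{\rm eval}}+\frac{\kappa}{1-\gamma}.\tag{5}$$
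*If $\kappa=0$ and (a) or (b) holds, then so does the inequality of LD's Theorem 4.6,*
$$\mathcal L\le\frac{\gamma C_{\max}}{1-\gamma}(\beta_{\rm eval}-\beta_{\min})+\frac{2\gamma^2R_{\max}L_{\rm dyn}\sigma}{(1-\gamma)^2\beta_{\rm eval}^2}.\tag{6}$$

The proof reuses the identity behind Lemma 3.1, subtracting a multiple of $d(z,y)$ before taking the maximum (see Appendix C). A tradeoff in duration survives here, because each termination refreshes the frozen input. For a constant cost $C_{\max}>0$, setting the derivative of the bound in Equation 5 to zero gives
$$\beta_{\rm eval}=\sqrt{\frac{\gamma R_{\max}L_{\rm dyn}\sigma}{(1-\gamma)C_{\max}}}.$$
By convexity, clipping this value to $[\beta_{\min},1]$ minimizes the bound on that interval. LD obtain a cube root from Equation 6.

## 5. Counterexamples

Both examples satisfy all stated hypotheses of LD's Theorem 3.2. In both, $\gamma=1/2$, $R\equiv R_{\max}=1$ and $\beta_{\rm eval}=1$, so Equation 4 reads $\mathcal L\le C_{\max}\Delta+4\varepsilon_n$.

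### 5.1. A Cost That Depends on Duration

Take two absorbing states, one action, and $B=\{1/2,1\}$. The option with rate $1/2$ is free, and the option with rate $1$ costs $C_{\max}=1$. Then $\widehat M=M$ for every sample. Conditions (a) and (b) hold, but $\kappa=1$.

The unrestricted agent never pays and has value $2$. The restricted agent pays at every step and has value $0$. Hence $\mathcal L=2=\kappa/(1-\gamma)$. Equation 4 claims $\mathcal L\le 1/2+4\varepsilon_n$, so it fails with probability one for large $n$.

With a single input value and $\sigma=0$, this example also violates Equation 6.

### 5.2. A Large Cost That Depends on the State

Fix any $n\ge1$ and $\delta\le1/12$. Take states $\{x,g,h\}$, with $g$ and $h$ absorbing, and two actions. Let $\Pi$ consist of the two constant policies and let $B=\{1\}$, so that $\kappa=\Delta=0$. A decision costs $c>0$ in $h$ and nothing elsewhere. From $x$, action 1 reaches $g$ with probability $2/(3n)$, and action 2 does so with probability $1/(3n)$. Otherwise the agent moves to $h$.

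Sample the two actions independently. The probability that action 1 never reaches $g$ in the data, while action 2 does, is
$$\Big(1-\frac2{3n}\Big)^n\Big(1-\Big(1-\frac1{3n}\Big)^n\Big)\ge\frac13\big(1-e^{-1/3}\big)>\frac1{12}.$$
On this event the planner selects action 2 at $x$. The values of $g$ and $h$ differ by $2c$, so $\mathcal L=\gamma\cdot 2c/(3n)=c/(3n)$. Equation 4 claims $\mathcal L\le4\varepsilon_n$, so it fails with probability greater than $\delta$ once $c>12n\varepsilon_n$.

## 6. Related Work

**Termination and deliberation** The commitment loss, both error models, and Equations 4 and 6 are due to LD. The intra-option equations come from Sutton et al. (1999). Harb et al. (2018) add deliberation costs to them and interpret the cost as a margin between continuing and switching, building on Mann et al. (2014). We use that margin in the form $Q_o-V\le C_{\max}$. Without costs, it reduces to the principle that reconsidering an option cannot hurt an optimal agent. This principle underlies the interruption theorem of Sutton et al. (1999), Theorem 3 of Harutyunyan et al. (2018), and the multilevel results of Liu & Jing (2026).

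**Planning with approximate models** Comparing two Bellman equations is the standard route to the simulation lemma of Kearns & Singh (2002). Measuring model error only on the approximate model's optimal values goes back to Whitt (1978); see Ávila Pires & Szepesvári (2016, Theorem 7). Pairing total variation with the span follows Müller (1997). The union bound over subsets in Appendix B is that of Weissman et al. (2003). Jiang et al. (2015) bound the planning loss for shortened horizons, and Khetarpal et al. (2021) do so for learned option-level models.

These tools are classical. What we add is the direct comparison of the true value of $o$ with the planner's value of $o^+$, which handles the restricted option class and the model error together.

## 7. Conclusion

One identity between Bellman equations bounds the commitment loss for every cost function. It recovers LD's two main inequalities under the conditions their proofs rely on, and removes one power of the option duration from each.

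**Limitations and future work** Like LD, we treat finite spaces and state-independent termination. Theorem 4.3 does not cover a model that also freezes the input in the reward. We do not claim that the dependence on $|\mathcal S|$ or $1-\gamma$ is optimal. Explaining when short options help under statistical error will require a finer analysis than Equation 3.

## A. Proof of Lemma 3.1

Fix a meta-policy $\mu$, with true values $v$ and $q_o$. Subtracting Equation 2 for $o^+$ from Equation 1 for $o$ gives
$$
\begin{aligned}
q_o-Q_{o^+}={}&\gamma P_o\big[(1-\beta_o)(q_o-Q_{o^+})+\beta_o(v-V)\big]\\
&+\underbrace{\gamma(\beta_{o^+}-\beta_o)\,P_o(Q_{o^+}-V)}_{\text{deliberation}}
+\underbrace{\gamma(P_o-\widehat P_o)U_{o^+}}_{\text{model error}}.
\end{aligned}\tag{7}
$$
The deliberation term is at most $\gamma C_{\max}\Delta$, because $V\ge Q_{o^+}-C_{o^+}$. The model-error term is at most $\gamma H\varepsilon/2$ in absolute value, because it is unchanged when we subtract from $U_{o^+}$ the midpoint of its range.

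**At the maximum.** Take $\mu=\mu^\star$ and $D:=\max_{s,\,o\in\mathcal O}(q_o-Q_{o^+})(s)$. For each $s$, with $o=\mu^\star(s)$,
$$(v-V)(s)\le(q_o-C_o-Q_{o^+}+C_{o^+})(s)\le D+\kappa.$$
Since $\kappa\ge0$, Equation 7 gives $D\le\gamma(D+\kappa)+\gamma C_{\max}\Delta+\gamma H\varepsilon/2$. Hence
$$V^{\mu^\star}_M-V\le D+\kappa\le\frac{\kappa+\gamma C_{\max}\Delta+\gamma H\varepsilon/2}{1-\gamma}.$$

**At the minimum.** Take $\mu=\hat\mu$ and $m:=\min_{s,\,o\in\mathcal O_{\rm eval}}(q_o-Q_o)(s)$. With $o=\hat\mu(s)$ the costs cancel, so $(v-V)(s)=(q_o-Q_o)(s)\ge m$. On $\mathcal O_{\rm eval}$ we have $o^+=o$, so the deliberation term vanishes and Equation 7 gives $m\ge\gamma m-\gamma H\varepsilon/2$. Hence
$$V^{\hat\mu}_M-V\ge m\ge-\frac{\gamma H\varepsilon/2}{1-\gamma}.$$

Subtracting this from the bound for $\mu^\star$ proves the first claim.

**The span.** Averages and pointwise maxima of functions have span at most the largest span among those functions. Equation 2 therefore gives, in turn,
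$$\operatorname{sp}(Q_o)\le R_{\max}+\gamma H,\qquad \operatorname{sp}(V)\le R_{\max}+\gamma H+\omega,\qquad H\le R_{\max}+\gamma H+\omega.$$
The last inequality is the second claim. ∎

## B. Proof of Theorem 3.2

By Hoeffding's inequality (1963), the frequency of an event in $n$ independent trials exceeds its probability by $t>0$ or more with probability at most $e^{-2nt^2}$. For distributions on $\mathcal S$, we have $\|\hat p-p\|_1=2\max_{E\subseteq\mathcal S}(\hat p(E)-p(E))$.

Take $t=\varepsilon_n/2$ and a union bound over all pairs $(s,a)$ and all nonempty proper subsets $E$. The hypothesis of Lemma 3.1 then holds with $\varepsilon=\varepsilon_n$, except with probability at most
$$|\mathcal S||\mathcal A|(2^{|\mathcal S|}-2)\,e^{-n\varepsilon_n^2/2}=\delta.$$
This proves Equation 3.

When $\kappa=0$, Lemma 3.1 gives Equation 4 as soon as
$$H\le\frac{2R_{\max}}{(1-\gamma)\beta_{\rm eval}}.\tag{8}$$
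Under (a), this follows from the lemma's bound on $H$. Under (b), Equation 2 gives $\|Q_o\|_\infty\le R_{\max}+\gamma\max\{\|Q_o\|_\infty,\|V\|_\infty\}$, and so $\|Q_o\|_\infty\le R_{\max}/(1-\gamma)$. The same bound then holds for $U_o$, so $H\le2R_{\max}/(1-\gamma)$, which implies Equation 8. ∎

## C. Proof of Theorem 4.3

Let $\bar\mu$ be optimal in $M$ over $\mathcal O_{\rm eval}$. Applying Lemma 3.1 on $\mathcal S\times\mathcal Z$ with the exact model and $\varepsilon=0$ gives
$$V^{\mu^\star}_M-V^{\bar\mu}_M\le\frac{\kappa+\gamma C_{\max}\Delta}{1-\gamma}.\tag{9}$$
It remains to compare $\bar\mu$ with $\hat\mu$, so from now on $o$ ranges over $\mathcal O_{\rm eval}$.

**The identity.** In $\widehat M$, the functions $Q_o$ and $U_o$ also depend on the frozen input $y$. Regard all functions as functions of $(s,z,y)$ and put
$$(P_of)(s,z,y):=\sum_{s',z'}K_o(s'\mid s,z)\,P_Z(z'\mid z)\,f(s',z',y).$$
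Define $\widehat P_o$ in the same way, with $K_o(s'\mid s,y)$ in place of $K_o(s'\mid s,z)$. Equations 1 and 2 still hold. Since a new option starts with $y=z$, the optimality equation now reads
$$V(s,z)=\max_o\big(Q_o(s,z,z)-C_o(s,z)\big).$$
As in Appendix A, we obtain Equation 7 with $o^+=o$, and $H\le(R_{\max}+\omega)/(1-\gamma)$.

Let $\rho(s,z,y):=d(z,y)$ and $\lambda:=\gamma L_{\rm dyn}H/(2\beta_{\rm eval})$. Assumption 4.1 yields
$$\big|\gamma(P_o-\widehat P_o)U_o\big|\le\tfrac12\gamma L_{\rm dyn}H\rho=\beta_{\rm eval}\lambda\rho,\qquad P_o\rho\le\rho+\sigma.$$

**At the maximum.** Let $(\mu,\eta)$ be either $(\bar\mu,+1)$ or $(\hat\mu,-1)$, and set
$$D:=\max_{o,s,z,y}\big(\eta(q_o-Q_o)-\lambda\rho\big)(s,z,y).$$
With $o=\mu(s,z)$ we have $(v-V)(s,z)\le q_o(s,z)-Q_o(s,z,z)$, with equality for $\hat\mu$. Since $\rho=0$ when $y=z$, it follows that $\eta(v-V)\le D$ in both cases. Multiplying Equation 7 by $\eta$ and using $\beta_o\ge\beta_{\rm eval}$ gives
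$$
\begin{aligned}
\eta(q_o-Q_o)&\le\gamma D+\gamma(1-\beta_{\rm eval})\lambda(\rho+\sigma)+\beta_{\rm eval}\lambda\rho\\
&\le\gamma D+\gamma(1-\beta_{\rm eval})\lambda\sigma+\lambda\rho.
\end{aligned}
$$
Hence $D\le\gamma(1-\beta_{\rm eval})\lambda\sigma/(1-\gamma)$. Adding the two cases,
$$V^{\bar\mu}_M-V^{\hat\mu}_M\le\frac{\gamma^2L_{\rm dyn}\sigma H}{1-\gamma}\cdot\frac{1-\beta_{\rm eval}}{\beta_{\rm eval}}.$$

Now add Equation 9. The bound $H\le(R_{\max}+\omega)/(1-\gamma)$ gives Equation 5. Under (a) or (b), the derivation of Equation 8 is unchanged, and with $\kappa=0$ it gives Equation 6. ∎
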